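# Size distortion of merged Kolmogorov–Smirnov projection tests for linearity in semi-functional partially linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection tests of functional linearity are run along $K$ directions, and the bootstrap $p$-values are merged by the false discovery rate (Simes) rule. The existing theory treats one direction at a time. This paper shows that, for the Kolmogorov–Smirnov statistic, it cannot be extended to the merged test. We construct two families of null models, with Gaussian errors and a functional covariate of finite rank, in which every single $p$-value is asymptotically uniform. Over each family, the worst limiting size at nominal level $\alpha$ lies between $1-e^{-\kappa_K\alpha}$ and $\kappa_K\alpha$, for an explicit $\kappa_K=\log K+O(1)$. It therefore tends to one as $K$ grows. For the recommended $K=7$ and $\alpha=5\%$ it lies between $10.3\%$ and $10.9\%$, and for $K=2$ we find it exactly. A corresponding lower bound holds for every monotone merging rule with an open rejection region. The examples use either many scalar covariates or a functional covariate of high rank.

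## 1 Introduction

Regression data often contain a curve together with several real covariates. The semi-functional partially linear regression (SFPLR) model of Aneiros-Pérez and Vieu (2006) describes such data by
$$Y=Z^\top\beta+m(X)+\varepsilon,$$
where $Z\in\mathbb R^p$ and $X$ takes values in a Hilbert space. Feng, Li and Song (2022) test the hypothesis $H_0$ that $m=\langle\cdot,\rho\rangle$ for some $\rho$. They project $X$ on a random direction, form the residual marked empirical process of Stute (1997), and calibrate its Kolmogorov–Smirnov (KS) or Cramér–von Mises (CvM) norm by a wild bootstrap. The case $p=0$ is the test of Cuesta-Albertos et al. (2019) for the functional linear model.

The theorems of both papers concern a single direction. Their algorithms draw $K$ directions, order the resulting $p$-values, and report
$$\hat p=\min_{1\le j\le K}\frac Kj\,\hat p_{(j)}.\tag{1}$$
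Cuesta-Albertos et al. (2019, Section 4) introduce this step as a way to keep the null rejection rate at most $\alpha$. Feng et al. (2022) recommend $K=7$ and attribute the under-rejection in their simulations to the conservativeness of the rule. This suggests that their null and bootstrap theorems should extend to $\hat p$.

Rule (1) is the test of Simes (1986). It is valid under independence and under certain forms of positive dependence (Sarkar, 1998; Benjamini and Yekutieli, 2001). Under arbitrary dependence its size can reach $\min(1,\alpha H_K)$, where $H_K=\sum_{j\le K}1/j$ (Hommel, 1983). Random directions give $p$-values that are independent and identically distributed (i.i.d.) given the data. The exact worst case under that assumption alone was recently found in arXiv:2612.48850.

Those extremal laws are constructed directly on the $p$-values. In a projection test, the limiting statistics are all seminorms of one centered Gaussian process. This is a real restriction: by Royen (2014), their acceptance events are positively correlated. Recent work on Gaussian dependence mainly treats statistics that are single coordinates or their absolute values. Dobriban (2026) and Lei (2026) exhibit inflated false discovery rates for two-sided tests by using false null hypotheses, while Zhang (2026) and Lyu and Wang (2026) study the global null. We know of no earlier example in which centered Gaussian supremum statistics drive the size of (1) toward one.

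In this paper, we construct such examples within the SFPLR model, using the estimators, bootstrap and directions of Feng et al. (2022). The resulting lower bound matches the conditionally i.i.d. upper bound to first order in $\alpha$. We claim no novelty for the upper bound and include a short proof for completeness. The new fact is that the Gaussian and regression structure gives almost no further protection, whichever monotone merging rule is used.

The construction has two parts. First, Gaussian seminorms can imitate a common-shock model in the sense of Marshall and Olkin (1967). Second, either step of the two-step estimation procedure can make the KS statistics approximate these seminorms.

Section 2 describes the test, and Section 3 states the results. Section 4 gives a corrected $p$-value and numerical values, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

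Write $X^h=\langle X,h\rangle$. Bold letters denote vectors and matrices formed from an i.i.d. sample of size $n$. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and $\circ$ is the entrywise product.

### 2.1 The projected process

Let $\mathbf W$ be the Nadaraya–Watson matrix, obtained by normalizing the rows of $(\mathsf k(\|X_i-X_j\|/b))_{i,j}$ to sum to one. The first estimation step is
$$\tilde\beta=\mathbf L\mathbf Y,\qquad \mathbf L=(\tilde{\mathbf Z}^\top\tilde{\mathbf Z})^{-1}\tilde{\mathbf Z}^\top(\mathbf I-\mathbf W),\qquad\tilde{\mathbf Z}=(\mathbf I-\mathbf W)\mathbf Z .$$
It is omitted when $p=0$. The second step regresses $\mathbf Y-\mathbf Z\tilde\beta$ on the first $k_n$ principal components of $X$. If $\mathbf H$ is the hat matrix of this regression, the residuals and the test process are
$$\hat{\mathbf U}=(\mathbf I-\mathbf H)(\mathbf I-\mathbf Z\mathbf L)\mathbf Y,\qquad T_{n,h}(x)=n^{-1/2}\sum_{i=1}^n\hat U_i\,1\{X_i^h\le x\}.$$

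The second step may include an intercept, which amounts to centering the data. The residuals then sum to zero, a property used in the implementation sections of both papers.

### 2.2 Bootstrap and directions

The bootstrap process $T^*_{n,h}$ is computed by applying both steps to $\mathbf Y^*=\mathbf Y-\hat{\mathbf U}+\mathbf V\circ\hat{\mathbf U}$. The multipliers $V_i$ are i.i.d. and bounded, with mean zero and variance one. For a direction $h_k$, the $p$-value $\hat p_k$ is the proportion of $B$ replicates with $\sup_x|T^*_{n,h_k}(x)|\ge\sup_x|T_{n,h_k}(x)|$.

The directions may come from a fixed Gaussian law. They may also come from the *data-driven scheme* of both papers. That scheme uses the centered Gaussian law with the sample covariance, truncated to the fewest leading components that carry $95\%$ of the sum of squared eigenvalues.

## 3 Asymptotic properties

### 3.1 Technical assumptions

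All our examples satisfy the following conditions.

**(A1)** $Z=g(X)+\eta$ and $Y=Z^\top\beta+\varepsilon$, where $g$ is Lipschitz and $(\eta,\varepsilon)\sim N(0,I_{p+1})$ is independent of $X$.

**(A2)** $X$ is centered and lies in a finite-dimensional subspace, identified with $\mathbb R^d$, on which its covariance $\Gamma$ is invertible. One of the following holds:

- (i) $X$ has an even density, bounded away from zero and infinity on a compact convex body and zero elsewhere, and $nb^d/\log n\to\infty$;
- (ii) the support of $X$ is finite and has more than $d+1$ points.

**(A3)** The kernel $\mathsf k$ is nonnegative, bounded, supported on $[0,1]$ and bounded away from zero on $[0,1/2]$. Moreover, $b\to0$, $B\to\infty$, and $k_n=d$ for large $n$.

**(A4)** $h_k=A_n\zeta_k$, where the $\zeta_k$ are i.i.d. $N(0,I_d)$ and independent of the data and multipliers. The matrix $A_n$ may depend on the data, and converges in probability to a nonrandom $A$ of rank at least two. Under (A2)(ii), the projection on $A\zeta_1$ is almost surely one-to-one on the support of $X$.

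Under (A1), $H_0$ holds with $\rho=0$. The choice of $k_n$ in (A3) is what the eigenvalue threshold rule of Feng et al. (2022) gives in finite rank. Assumption (A4) covers fixed nondegenerate Gaussian laws. It also covers the data-driven scheme, with the separation condition in case (ii), when $\Gamma$ has simple eigenvalues, no partial sum lies exactly at $95\%$, and at least two components are retained.

We consider two families of models satisfying (A1)–(A4).

- **Family $\mathcal M_1$.** Fix any law of $X$ as in (A2)(i) and any direction scheme as in (A4), with or without an intercept. Let $p$ and $g$ vary.
- **Family $\mathcal M_2$.** Fix any $p\ge0$, take $g=0$, and fit an intercept. Draw the directions either by the data-driven scheme or from $N(0,\Gamma)$. Let $d$ and the finitely supported law of $X$ vary.

For example, in $\mathcal M_1$ the curve may have two scores that are uniform on an ellipse, with variance ratio $2:1$. The test may then use the quartic kernel, the recommended bandwidth $b=3n^{-1/5}$ and the data-driven scheme. The family $\mathcal M_2$ with $p=0$ consists of functional linear models.

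### 3.2 Asymptotic null distribution

Let $D=X$, or $D=(1,X)$ if an intercept is fitted. Let $\Pi$ be the orthogonal projection of $L^2(P_X)$ onto the span of the coordinates of $D$. With $\iota_{h,x}=1\{X^h\le x\}$, define
$$\mathcal G_h(x)=\mathbb W(\iota_{h,x}-\Pi\iota_{h,x})-a_{h,x}^\top N,\qquad a_{h,x}=\mathbb E[g(X)(\iota_{h,x}-\Pi\iota_{h,x})].\tag{2}$$
Here $\mathbb W$ is the isonormal Gaussian process on $L^2(P_X)$, and $N\sim N(0,I_p)$ is independent of $\mathbb W$.

The *$p$-value of* a random variable $S$ means $\bar F(S)$, where $\bar F(u)=\mathbb P(S\ge u)$. For fixed $h$, let $P_h$ be the $p$-value of $S_h=\sup_x|\mathcal G_h(x)|$.

**Theorem 3.1.** *Under (A1)–(A4), $(\hat p_1,\dots,\hat p_K)$ converges in distribution to $(P_{A\zeta_1},\dots,P_{A\zeta_K})$, where the $\zeta_k$ are independent of $\mathcal G$. Each coordinate of the limit is uniform on $[0,1]$.*

**Remark 3.1.** This is a joint version, for our models, of Theorems 3.1 and 4.1 of Feng et al. (2022). We prove it directly because their assumptions are written for an infinite spectrum, and their bandwidth condition (B4) excludes case (i). It shows that the distortion below comes from the merging step alone.

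### 3.3 Worst-case size

Define
$$c_{K,j}=\sup_{0<q\le1}\frac{\mathbb P\{\mathrm{Bin}(K,q)\ge j\}}{q},\qquad\kappa_K=\frac1K\sum_{j=1}^Kc_{K,j}.$$
Let $\mathcal M$ be either $\mathcal M_1$ or $\mathcal M_2$, and put
$$\mathrm{size}_K(\alpha)=\sup_{\mathcal M}\ \lim_{n\to\infty}\mathbb P(\hat p\le\alpha).$$
The model is held fixed as $n\to\infty$. The limit exists by Theorem 3.1, since the boundary of the rejection region is a null set for any law with uniform margins.

**Theorem 3.2.** *For the KS test, either family, every $K\ge1$ and every $\alpha\in(0,1)$,*
$$1-e^{-\kappa_K\alpha}\ \le\ 1-\prod_{j=1}^K\left(\frac{K-j\alpha}{K-(j-1)\alpha}\right)^{c_{K,j}}\ \le\ \mathrm{size}_K(\alpha)\ \le\ \kappa_K\alpha.\tag{3}$$
*For $K=2$ the middle inequality is an equality, so that $\mathrm{size}_2(\alpha)=\tfrac32\alpha-\tfrac12\alpha^2$.*

**Corollary 3.1.** *We have $H_K-12\le\kappa_K\le H_K$. In the setting of Theorem 3.2,*
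$$\lim_{K\to\infty}\mathrm{size}_K(\alpha)=1\quad\text{for every }\alpha\in(0,1),\qquad\lim_{\alpha\downarrow0}\frac{\mathrm{size}_K(\alpha)}{\alpha}=\kappa_K\quad\text{for every }K.$$

**Remark 3.2.** The two families isolate the two estimation steps. In $\mathcal M_1$, the distortion comes from the term $a_{h,x}^\top N$ in (2). Because $\beta$ is estimated under the alternative, the limiting variance of $\tilde\beta$ does not shrink when $g$ is scaled up, and this term can dominate. In $\mathcal M_2$, it comes from components of $X$ with very small variance. They hardly affect the half-spaces, but they have their full effect on $\Pi$.

### 3.4 Other merging rules

One might hope that another rule could exploit the Gaussian limit. Call a rejection region $\mathcal R\subset[0,1]^K$ *decreasing* if it is closed under lowering coordinates. Let $\bar\alpha(\mathcal R)$ be the supremum of $\mathbb P\{(p_1,\dots,p_K)\in\mathcal R\}$ over all $p_k$ that are i.i.d. given some $\sigma$-field and satisfy $\mathbb P(p_1\le t)\le t$ for all $t\in[0,1]$.

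**Theorem 3.3.** *For the KS test, either family, and every decreasing, relatively open $\mathcal R\subset[0,1]^K$,*
$$\sup_{\mathcal M}\ \liminf_{n\to\infty}\mathbb P\{(\hat p_1,\dots,\hat p_K)\in\mathcal R\}\ \ge\ 1-e^{-\bar\alpha(\mathcal R)}.$$

**Remark 3.3.** Suppose that such a rule has asymptotic level $5\%$ over one of our families. Then it has level $-\log0.95<5.13\%$ for all valid conditionally i.i.d. $p$-values, whatever their origin.

## 4 Practical aspects

### 4.1 A corrected $p$-value

Consider any null model and either statistic, and suppose that $\limsup_n\mathbb P(\hat p_1\le t)\le t$ for all $t$. Lemma A.5 then shows that $\min(1,\kappa_K\hat p)$ is an asymptotically valid $p$-value.

Conversely, suppose that the KS test rejecting when $c\hat p\le\alpha$ has asymptotic level $\alpha$ over either family. Then (3) forces
$$c\ge\kappa_K\,\frac{\alpha}{-\log(1-\alpha)}.$$
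Hence $\kappa_K$ is the smallest factor that makes the KS test valid at all levels.

### 4.2 Numerical values

For $K=7$, the constants $c_{7,1},\dots,c_{7,7}$ are approximately
$$7,\quad2.238,\quad1.548,\quad1.249,\quad1.091,\quad1.013,\quad1.$$
The five interior maxima occur near $q=0.285,\ 0.514,\ 0.706,\ 0.863$ and $0.972$. Table 1 gives the resulting bounds. For $K=7$ and $\alpha=0.05$, the smallest valid correction factor lies between $2.10$ and $2.17$.

**Table 1.** Bounds (3) on the worst-case size at $\alpha=0.05$, rounded outward.

| $K$ | $\kappa_K$ | $H_K$ | Lower bound | Upper bound |
|---|---|---|---|---|
| 2 | 1.500 | 1.500 | 0.0737 | 0.0750 |
| 3 | 1.708 | 1.833 | 0.0833 | 0.0855 |
| 7 | 2.163 | 2.593 | 0.1039 | 0.1082 |

## 5 Concluding remarks

Validity along each direction does not pass to the merged KS test, and $\kappa_K$ is exactly the factor needed to restore it at all levels. Our examples are worst cases. They use a large $p$ or a large $d$, and the limit may be approached only for very large $n$. They therefore do not conflict with the simulations of Feng et al. (2022).

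We leave three questions open:

(a) the exact value of $\mathrm{size}_K(\alpha)$ for $K\ge3$;

(b) the worst case when both $p$ and $d$ are small;

(c) the corresponding problem for the CvM statistic, to which our lower bounds do not apply.

## References

Aneiros-Pérez, G. and Vieu, P. (2006). Semi-functional partial linear regression. *Statistics & Probability Letters*, 76:1102–1110.

arXiv:2612.48850. Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence. Preprint.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29:1165–1188.

Cuesta-Albertos, J. A., García-Portugués, E., Febrero-Bande, M., and González-Manteiga, W. (2019). Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. *Annals of Statistics*, 47:439–467.

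Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Feng, Y., Li, J., and Song, X. (2022). Testing linearity in semi-functional partially linear regression models. arXiv:2212.00524.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal*, 25:423–430.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Lyu, C. and Wang, R. (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *Journal of the American Statistical Association*, 62:30–44.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145.

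Sarkar, S. K. (1998). Some probability inequalities for ordered MTP₂ random variables: a proof of the Simes conjecture. *Annals of Statistics*, 26:494–504.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73:751–754.

Stute, W. (1997). Nonparametric model checks for regression. *Annals of Statistics*, 25:613–641.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

# Appendix

## A Auxiliary lemmas

We begin by linearizing the two processes. Put $\psi_{h,x}=\iota_{h,x}-\Pi\iota_{h,x}-a_{h,x}^\top\eta$.

**Lemma A.1.** *Under (A1)–(A4), for $h=h_k$ and uniformly in $x$,*
$$T_{n,h}(x)=n^{-1/2}\sum_i\varepsilon_i\psi_{h,x}(X_i,\eta_i)+o_P(1),\qquad T^*_{n,h}(x)=n^{-1/2}\sum_iV_i\varepsilon_i\psi_{h,x}(X_i,\eta_i)+o_P(1).$$

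**Proof.** *The smoother.* Let $\phi=b^d$ in case (i) and $\phi=1$ in case (ii). Balls of radius $b/2$ or $b$ centered in the support have probability of order $\phi$, uniformly in the center. By Bernstein's inequality and a union bound, all row sums of the kernel matrix are of order $n\phi$ with probability tending to one.

On that event, the entries of $\mathbf W$ are $O(1/(n\phi))$, and its column sums are bounded because the kernel matrix is symmetric. Thus $\mathbf W$ has bounded operator norm and $\|\mathbf W\|^2=o(n)$. Conditioning on the $X_i$ gives $\|\mathbf W\boldsymbol\eta\|+\|\mathbf W^\top\boldsymbol\eta\|=o_P(\sqrt n)$. Each row of $(\mathbf I-\mathbf W)\mathbf g$ is $O(b)$. Hence both $\tilde{\mathbf Z}$ and $(\mathbf I-\mathbf W)^\top\tilde{\mathbf Z}$ are within $o_P(\sqrt n)$ of $\boldsymbol\eta$, and
$$n\mathbf L=\boldsymbol\eta^\top+\mathbf E,\qquad\|\mathbf E\|=o_P(\sqrt n),\tag{4}$$
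where $\mathbf E$ depends only on the covariates.

*The original process.* Let $\boldsymbol\iota=(1\{X_i^h\le x\})_i$. For $w\in\mathbb R^n$ define
$$\mathcal T(w)=n^{-1/2}\boldsymbol\iota^\top(\mathbf I-\mathbf H)(\mathbf I-\mathbf Z\mathbf L)w=n^{-1/2}\{\boldsymbol\iota^\top w-\hat\gamma^\top\mathbf D^\top w-\hat a^\top(n\mathbf L)w\},\tag{5}$$
where $\hat\gamma=(\mathbf D^\top\mathbf D)^{-1}\mathbf D^\top\boldsymbol\iota$ and $\hat a=n^{-1}\mathbf Z^\top(\boldsymbol\iota-\mathbf D\hat\gamma)$. Half-spaces form a VC class. Therefore, uniformly in $(h,x)$, $\hat\gamma$ converges to the coefficient vector of $\Pi\iota_{h,x}$ and $\hat a$ converges to $a_{h,x}$.

Since $\mathbf L\mathbf Z=I_p$, we have $T_{n,h}=\mathcal T(\boldsymbol\varepsilon)$. For $w=\boldsymbol\varepsilon$ or $w=\mathbf V\circ\boldsymbol\varepsilon$, the second moment of $n^{-1/2}\mathbf Ew$ given the covariates is $\|\mathbf E\|^2/n=o_P(1)$. Also, $n^{-1/2}\mathbf D^\top w$ and $n^{-1/2}\boldsymbol\eta^\top w$ are $O_P(1)$. So $\mathcal T(\boldsymbol\varepsilon)$ and $\mathcal T(\mathbf V\circ\boldsymbol\varepsilon)$ have the two stated expansions.

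*The bootstrap process.* Put $f=\mathbf H(\boldsymbol\varepsilon-\mathbf Z\mathbf L\boldsymbol\varepsilon)$ and $e=\boldsymbol\varepsilon-\hat{\mathbf U}=\mathbf Z\mathbf L\boldsymbol\varepsilon+f$. Both have norm $O_P(1)$, by (4) and because $\mathbf H$ has rank at most $d+1$. As $\mathbf Y^*=\mathbf Z\tilde\beta+f+\mathbf V\circ\hat{\mathbf U}$,
$$T^*_{n,h}=\mathcal T(\mathbf V\circ\boldsymbol\varepsilon)+\mathcal T(f)-\mathcal T(\mathbf V\circ e).$$
Here $\mathcal T(f)=-n^{-1/2}\hat a^\top(\boldsymbol\eta^\top\mathbf H+\mathbf E)f$. This is uniformly $o_P(1)$, since $\mathbb E\|\boldsymbol\eta^\top\mathbf H\|^2\le p(d+1)$.

For $w=\mathbf V\circ e$, take expectations $\mathbb E^*$ over the multipliers. Ordering the observations by $X_i^h$ and applying Doob's inequality gives $\mathbb E^*\sup_x|\boldsymbol\iota^\top w|^2\le4\|e\|^2$. Moreover,
$$\mathbb E^*\|\mathbf D^\top w\|^2\le\max_i\|D_i\|^2\|e\|^2,\qquad\mathbb E^*\|n\mathbf Lw\|^2\le(\max_i\|\eta_i\|+\|\mathbf E\|)^2\|e\|^2.$$
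All three bounds are $o_P(n)$, so (5) gives $\sup_x|\mathcal T(\mathbf V\circ e)|=o_P(1)$. ∎

Next we build the Gaussian statistics. Given nonempty finite sets $\mathcal V_1,\dots,\mathcal V_J\subset\mathbb R^r\setminus\{0\}$ and $N\sim N(0,I_r)$, define
$$Q_j=\max_{v\in\mathcal V_j}|v^\top N|,\qquad S^{(j)}=\max\Big\{Q_j,\ \tfrac12\max_iQ_i\Big\}.\tag{6}$$
Each $S^{(j)}$ has a continuous distribution. Let $P^{(j)}$ be its $p$-value. Fix a grid $0<t_1<\dots<t_L<t_{L+1}=1$.

**Lemma A.2.** *Let $\nu$ be a nonzero finite measure on $\{1,\dots,L+1\}^J$ such that*
$$\nu\{s:s_j\le l\}<-\log(1-t_l)\qquad(j\le J,\ l\le L).$$
*For every $\delta>0$ there are $r$, sets $\mathcal V_j$, independent events $E_s$ with $\mathbb P(E_s)=1-e^{-\nu\{s\}}$, and an event $\Omega$ with $\mathbb P(\Omega)\ge1-\delta$, such that*
$$P^{(j)}<t_{s_j}\quad\text{on }\Omega\cap E_s,\quad\text{whenever }s_j\le L.$$

**Proof.** Consider only those $s$ with $\nu\{s\}>0$, and take $E_s$ empty otherwise. Decrease $\delta$ so that $1-e^{-\nu\{s:s_j\le l\}}+\delta<t_l$ for all $j\le J$ and $l\le L$.

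Let $N$ consist of one coordinate $N_s$ for each $s$ and further coordinates $N'_1,\dots,N'_q$. Put $\xi_s=|N_s|/z_s$, with $z_s>0$ chosen so that $E_s=\{\xi_s>1\}$ has the required probability. Put $\xi_0=\max_i|N_i'|/\sqrt{2\log q}$, which tends to one in probability as $q\to\infty$. For $0<\epsilon<1/3$, define
$$Q_j=\max_s\big\{\epsilon^{2s_j}\xi_s+(1-\epsilon^{2s_j})\xi_0\big\}.\tag{7}$$
This has the form (6), because $|u|+|u'|=\max|u\pm u'|$.

Choose first $\epsilon$ small and then $q$ large, so that
$$\Omega=\Big\{2\epsilon<|\xi_s-1|<\frac1{2\epsilon}\ \text{ for all }s\Big\}\cap\{|\xi_0-1|<\epsilon^{2L+2}\}$$
has probability at least $1-\delta$. On $\Omega$, the term of (7) indexed by $s$ differs from $1+\epsilon^{2s_j}(\xi_s-1)$ by less than $\epsilon^{2L+2}$. In particular, every term lies in $(1-\epsilon,1+\epsilon)$, so $S^{(j)}=Q_j$.

For $l\le L$ put $u_l=1+\epsilon^{2l+1}$. On $\Omega$ there are three cases.

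- If $E_s$ occurs and $s_j\le l$, the term exceeds $1+2\epsilon^{2l+1}-\epsilon^{2L+2}>u_l$.
- If $s_j>l$, the term is less than $1+\frac12\epsilon^{2l+1}+\epsilon^{2L+2}<u_l$.
- If $E_s$ fails, the term is less than $1+\epsilon^{2L+2}<u_l$.

Thus, on $\Omega$, we have $S^{(j)}\ge u_l$ exactly when some $E_s$ with $s_j\le l$ occurs. It follows that
$$\mathbb P(S^{(j)}\ge u_l)\le1-e^{-\nu\{s:s_j\le l\}}+\delta<t_l.$$
On $\Omega\cap E_s$ with $s_j\le L$ we have $S^{(j)}\ge u_{s_j}$, and therefore $P^{(j)}<t_{s_j}$. ∎

We now encode (6) in half-spaces. Let $\mathcal P\subset\mathbb R^d$ be a plane through the origin. Cut it into $J\ge2$ double wedges by $J$ distinct lines through the origin. Choose $y_j,y_j'\in\mathcal P$, normal to the two lines bounding the $j$th wedge. Choose their signs so that $\langle h,y_j\rangle\langle h,y_j'\rangle>0$ exactly when the projection of $h$ on $\mathcal P$ is interior to that wedge. In that case, write $j(h)=j$.

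For every pair $(j,v)$ with $v\in\mathcal V_j$, choose a center $z_{j,v}\in\mathcal P$, so that all the points $\pm z_{j,v}$ are distinct. Call $h$ *generic* if these points have distinct projections on $h$ and no $y_j$ or $y_j'$ is orthogonal to $h$. For $\tau>0$, define the $\mathbb R^r$-valued measure
$$\mu_\tau=\sum_{j,v}\sum_{\pm}v\Big(\pi_{\pm z_{j,v}}-\tfrac12\pi_{\pm(z_{j,v}+\tau y_j)}-\tfrac12\pi_{\pm(z_{j,v}+\tau y_j')}\Big).\tag{8}$$
Here each $\pi_z$ is any probability measure on the closed ball of radius $\tau^2$ about $z$ in $\mathbb R^d$.

**Lemma A.3.** *If $h$ is generic and $h_\tau\to h$ as $\tau\downarrow0$, then for all small $\tau$ and all values of $N$,*
$$\sup_x\big|N^\top\mu_\tau\{z:\langle z,h_\tau\rangle\le x\}\big|=S^{(j(h))}.$$

**Proof.** Each summand of (8) lives on three balls and has total mass zero. For small $\tau$, different summands project into disjoint intervals. Hence at most one summand contributes at any $x$. Its contribution is $v(f_0-\frac12f_1-\frac12f_2)$, where $f_0,f_1,f_2$ are the distribution functions of its three projected measures, evaluated at $x$.

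The second and third balls are displaced from the first by amounts of exact order $\tau$ in projection, while their radii are $\tau^2$. For small $\tau$, the projection of the first ball is therefore disjoint from the other two.

If $j=j(h)$, the other two lie on the same side of the first, and $\sup_x|f_0-\frac12f_1-\frac12f_2|=1$. Otherwise they lie on opposite sides. The factor then moves successively from $0$ to $-\frac12$, to $\frac12$ and back to $0$, so the supremum is $\frac12$. Maximizing over the summands gives (6). ∎

The next lemma contains both lower bounds. It uses Theorem 3.1, whose proof relies on Lemma A.1 but not on the later lemmas.

**Lemma A.4.** *Let $\omega$ be a nonzero finite measure on the probability distributions $F$ on $\{t_1,\dots,t_{L+1}\}$, with*
$$\int F([0,t_l])\,d\omega(F)<-\log(1-t_l)\qquad(l\le L).$$
*Let $\mathcal R$ be a decreasing Borel set, and put $\theta=\int F^{\otimes K}(\mathcal R)\,d\omega(F)$. Then, for either family,*
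$$\sup_{\mathcal M}\ \liminf_{n}\mathbb P\{(\hat p_1,\dots,\hat p_K)\in\mathcal R\}\ge1-e^{-\theta}.$$

**Proof.** *Step 1: the target law.* Fix $J>K$ and $\delta>0$. Identify $t_l$ with $l$, and apply Lemma A.2 to $\nu=\int F^{\otimes J}d\omega(F)$. Let $\mathcal O$ be the union, over grid points $(u_1,\dots,u_K)\in\mathcal R$, of the sets
$$\{(p_1,\dots,p_K)\in[0,1]^K:\ p_k<u_k\text{ whenever }u_k<1\}.$$
Then $\mathcal O$ is relatively open and contained in $\mathcal R$.

For distinct $j_1,\dots,j_K$, the set of $s$ with $(t_{s_{j_1}},\dots,t_{s_{j_K}})\in\mathcal R$ has $\nu$-measure $\theta$. At least one of the corresponding events $E_s$ occurs with probability $1-e^{-\theta}$. Consequently, if $j_1,\dots,j_K$ are i.i.d. uniform on $\{1,\dots,J\}$ and independent of $N$, then
$$\mathbb P\{(P^{(j_1)},\dots,P^{(j_K)})\in\mathcal O\}\ge1-e^{-\theta}-\delta-K^2/J.\tag{9}$$

In each family we now construct models indexed by $\tau$, and positive constants $\sigma_\tau$, with the following property. For almost every $\zeta$,
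$$\sigma_\tau S_{A\zeta}\to S^{(j_\zeta)}\quad\text{in probability as }\tau\downarrow0,\tag{10}$$
where the index $j_\zeta$ is uniform on $\{1,\dots,J\}$ when $\zeta\sim N(0,I_d)$.

*Step 2: the family $\mathcal M_1$.* Take $\mathcal P$ in the range of $A$. The projection of $A\zeta$ on $\mathcal P$ is a nondegenerate Gaussian vector. Hence the wedges can be chosen to have probability $1/J$ each, and $A\zeta$ is almost surely generic. Put $j_\zeta=j(A\zeta)$.

Choose the centers in the interior of the support of $X$. Let $\pi_z$ have $P_X$-density proportional to $(\tau^2-\|\cdot-z\|)_+$. Set $p=r$ and
$$g=\tau^{-1}\,d\mu_\tau/dP_X.$$
This function is Lipschitz, even and of mean zero. Since $X$ is symmetric, $\Pi g=0$, and so $a_{h,x}=\tau^{-1}\mu_\tau\{z:\langle z,h\rangle\le x\}$. The first term in (2) has bounded paths and does not depend on $\tau$. Lemma A.3 therefore gives (10) with $\sigma_\tau=\tau$.

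*Step 3: the family $\mathcal M_2$.* Let $\mathcal P$ be the plane of the first two coordinates, and let $M=\sum_j|\mathcal V_j|\ge2$. Take as the points $\pm z_{j,v}$ the images under $\mathrm{diag}(2,\sqrt2)$ of the vertices of a regular $2M$-gon on the unit circle. The uniform law on these points has covariance $\mathrm{diag}(2,1)$. Put $h=(\sqrt2\zeta^{(1)},\zeta^{(2)},0,\dots,0)$, where $\zeta^{(i)}$ are the coordinates of $\zeta$. Choose wedges of probability $1/J$ for $h$, and put $j_\zeta=j(h)$.

For small $\tau$, define a symmetric planar variable $X_0$ and a function $G$ on its support.

- The $6M$ points indexing the measures in (8) share probability $1-r\tau$ equally. At each point, $G$ is its coefficient in (8) divided by its probability. These points contribute a matrix $C_\tau$ to $\mathbb E[GG^\top]$, and $C_\tau$ stays bounded as $\tau\downarrow0$. Fix $\sigma>0$ with $\sigma^2I-C_\tau$ positive definite for all small $\tau$.
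- For each $i\le r$, four further points $\pm w_i,\pm w_i'$ receive probability $\tau/4$ each. These $4r$ points are fixed, distinct, and different from the centers. At $\pm w_i$, let $G$ be the $i$th column of $\tau^{-1/2}(\sigma^2I-C_\tau)^{1/2}$. At $\pm w_i'$, let it be the negative of that column.

Then $G$ is even, $\mathbb EG=0$ and $\mathbb E[GG^\top]=\sigma^2I$. In particular, $G$ is orthogonal to the constants and to the coordinates of $X_0$. The further points contribute only $O(\sqrt\tau)$ to $\mathbb E\|G\|$.

Let $\chi_3,\dots,\chi_d$ be an orthonormal basis of the orthogonal complement, in $L^2(P_{X_0})$, of the constants and the coordinates of $X_0$ and $G$. The number $d=6M+3r-1$ does not depend on $\tau$. Set
$$X=(X_0,\ \epsilon_3\chi_3(X_0),\ \dots,\ \epsilon_d\chi_d(X_0)).$$
Choose the $\epsilon_i>0$ distinct and so small that the added coordinates always have joint norm at most $\tau^2$.

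This $X$ satisfies (A2)(ii), and $\Gamma\to\mathrm{diag}(2,1,0,\dots,0)$ as $\tau\downarrow0$. Since $4/5<0.95$, for small $\tau$ the data-driven scheme retains exactly two components with probability tending to one. Under either direction scheme, (A4) holds and $A\zeta\to h$ as $\tau\downarrow0$.

By construction, $I-\Pi$ is the projection onto the span of the coordinates of $G$. As $g=0$, (2) becomes
$$\mathcal G_{A\zeta}(x)=\sigma^{-1}\,\mathbb E[G\,\iota_{A\zeta,x}]^\top N,$$
where $N$ now denotes the standard normal vector $\mathbb W(G)/\sigma$. Uniformly in $x$, the expectation is within $O(\sqrt\tau)$ of the half-space mass of a measure (8) whose $\pi_z$ are point masses. Lemma A.3 gives (10) with $\sigma_\tau=\sigma$.

*Step 4: conclusion.* The limit in (10) has a continuous distribution, so the distribution functions converge uniformly. Rescaling does not change a $p$-value. Hence $P_{A\zeta}\to P^{(j_\zeta)}$ in probability for almost every $\zeta$.

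It follows that $(P_{A\zeta_1},\dots,P_{A\zeta_K})$ converges in distribution, as $\tau\downarrow0$, to the vector in (9). Apply the portmanteau theorem to $\mathcal O$ twice, first as $n\to\infty$ using Theorem 3.1 and then as $\tau\downarrow0$. The supremum in the lemma is thus at least the right side of (9). Let $\delta\downarrow0$ and $J\to\infty$. ∎

The last lemma gives a bound that is linear in $\alpha$ for valid $p$-values. For the sharp bound at a fixed level, see arXiv:2612.48850.

**Lemma A.5.** *If $p_1,\dots,p_K$ are i.i.d. given some $\sigma$-field, then, with $c_{K,K+1}=0$,*
$$\mathbb P\Big(\min_j\frac Kjp_{(j)}\le\alpha\Big)\le\sum_{j=1}^K(c_{K,j}-c_{K,j+1})\,\mathbb P(p_1\le j\alpha/K).$$

**Proof.** Work conditionally. Put $F_l=\mathbb P(p_1\le l\alpha/K)$ for $l\ge1$, and $F_0=0$. The rejection probability is a polynomial in the $F_l$, so we may assume $F_1>0$.

Let $R$ be the largest $l$ with $p_{(l)}\le l\alpha/K$, or zero if there is none. Let $R'$ be its value after $p_1$ is replaced by $0$. When $R\ge1$, exactly $R$ of the $p$-values are at most $R\alpha/K$. The value $p_1$ is among them exactly when $p_1\le R'\alpha/K$, and then $R=R'$. This gives the usual leave-one-out identity
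$$\mathbb P(R\ge1)=\sum_{j=1}^K(F_j-F_{j-1})\,K\,\mathbb E\frac{1\{R'\ge j\}}{R'}.\tag{11}$$

Fix $j$. Put $M_l=1+\#\{k\ge2:p_k\le l\alpha/K\}$. Let $R_l=M_i$, where $i$ is the largest index $i\le l$ with $M_i\ge i$. Then $R_K=R'$. Define
$$\phi_l(k)=k\,\mathbb E\Big[\frac{1\{R_l\ge j\}}{R_l}\,\Big|\,M_l=k\Big],\qquad\Psi_q(k)=\frac{\mathbb P\{\mathrm{Bin}(k,q)\ge j\}}q,$$
with $\phi_l(0)=0$. We claim that for every $l$ there is $q\in(0,1]$ with $\phi_l\le\Psi_q$. For $l=1$ we have $\phi_1=\Psi_1$.

Suppose $\phi_{l-1}\le\Psi_q$, and put $s=F_{l-1}/F_l$. The sequence $M_l$ is a Markov chain. Given $M_l=k$, the variable $M_{l-1}-1$ is $\mathrm{Bin}(k-1,s)$. For $k<l$ we have $R_l=R_{l-1}$, so
$$\phi_l(k)=s^{-1}\,\mathbb E\,\phi_{l-1}(\mathrm{Bin}(k,s))\le\Psi_{qs}(k).\tag{12}$$
For $k\ge l$ we have $\phi_l(k)=1\{k\ge j\}=\Psi_1(k)$.

The function $\Psi_{qs}$ is nondecreasing and vanishes below $j$. If $\Psi_{qs}(l)\ge1$, it follows that $\phi_l\le\Psi_{qs}$. Otherwise $\phi_l\le\Psi_1$. This proves the claim.

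The calculation in (12), with $s=F_K$ and $k=K$, now gives $K\,\mathbb E[1\{R'\ge j\}/R']\le c_{K,j}$. Insert this in (11), sum by parts, and take expectations. ∎

## B Proof of theorems

**Proof of Theorem 3.1.** Each function $\varepsilon\psi_{h,x}$ has mean zero. It is the sum of $\varepsilon$ times a half-space indicator and an element of a bounded subset of a finite-dimensional space. These functions therefore form a Donsker class, and the first leading term in Lemma A.1 converges weakly to $\mathcal G$ as a process in $(h,x)$.

For a Donsker class and bounded i.i.d. multipliers with mean zero and variance one, the multiplier process has the same weak limit conditionally on the data, in probability (van der Vaart and Wellner, 1996, Theorem 2.9.6). This applies to the second leading term.

Condition on $\zeta_1,\dots,\zeta_K$, and let $h=A\zeta_k$. In case (i), $X$ is bounded and $X^h$ has a continuous distribution. Hence $\sup_x\mathbb E|\iota_{h',x}-\iota_{h,x}|\to0$ as $h'\to h$. In case (ii), every $h'$ near $h$ orders the support in the same way as $h$. The map $\iota_{h,x}\mapsto\psi_{h,x}$ is bounded and linear in $L^2$. By asymptotic equicontinuity, we may therefore replace $h_k$ by $A\zeta_k$ in both supremum statistics, at a cost of $o_P(1)$.

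The process $\mathcal G_h$ is not identically zero. In case (i), a nontrivial half-space indicator is not affine. In case (ii), the indicators span all functions on the support, whereas the coordinates of $D$ do not. Thus $S_h$ has no atom at zero. As $S_h$ is the norm of a tight centered Gaussian element, its distribution function is positive and log-concave on $(0,\infty)$. It is therefore continuous.

The bootstrap distribution function now converges uniformly, in probability, to that of $S_h$. The Monte Carlo error vanishes because $B\to\infty$. The continuous mapping theorem gives the joint limit and its uniform margins. Integrating over the $\zeta_k$ completes the proof. ∎

**Proof of Theorem 3.2.** Let $\mathcal R$ be the rejection region of (1). Take $L=K$ and $t_j=j\alpha/K$ for $0\le j\le K$, and put
$$w_j=\log\frac{1-t_{j-1}}{1-t_j}\ge\frac\alpha K.$$
Choose $q_j\in(0,1]$ and $\delta\in(0,1)$. Let $\omega$ give weight $(1-\delta)w_j/q_j$ to the distribution $F_j$ that has mass $q_j$ at $t_j$ and the remaining mass at $1$. These single-threshold distributions follow the pattern of the extremal examples in Hommel (1983) and arXiv:2612.48850.

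Then $\int F([0,t_l])\,d\omega=-(1-\delta)\log(1-t_l)$, and $F_j^{\otimes K}(\mathcal R)=\mathbb P\{\mathrm{Bin}(K,q_j)\ge j\}$. Lemma A.4 applies with
$$\theta=(1-\delta)\sum_jw_j\,\frac{\mathbb P\{\mathrm{Bin}(K,q_j)\ge j\}}{q_j}.$$
Optimizing over the $q_j$ and letting $\delta\downarrow0$ gives $\mathrm{size}_K(\alpha)\ge1-\exp(-\sum_jc_{K,j}w_j)$. This is the middle inequality of (3). The first inequality follows from $w_j\ge\alpha/K$.

The $\hat p_k$ are i.i.d. given the data, and given the multipliers as well if these are shared between directions. Lemma A.5 and Theorem 3.1 bound the limiting size by
$$\sum_j(c_{K,j}-c_{K,j+1})\frac{j\alpha}K=\kappa_K\alpha.$$

Finally, let $K=2$. Then $c_{2,1}=2$ and $c_{2,2}=1$, so the lower bound is $1-(1-\alpha/2)(1-\alpha)$. The limiting test accepts on
$$\{P_{A\zeta_1}>\alpha/2\}\cap\{P_{A\zeta_2}>\alpha\}.$$
Given the directions, each of these events agrees almost surely with an event $\{S_{A\zeta_k}\le u_k\}$. Royen's (2014) inequality states that $\gamma(C\cap C')\ge\gamma(C)\gamma(C')$ for a centered Gaussian measure $\gamma$ on a Euclidean space and closed symmetric convex sets $C,C'$. Apply it to finitely many coordinates of $\mathcal G$ and pass to the limit by separability. The acceptance probability is at least $(1-\alpha/2)(1-\alpha)$, which gives the equality. ∎

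**Proof of Corollary 3.1.** Markov's inequality gives $c_{K,j}\le K/j$. For the reverse bound, take $q=\min\{1,(j+j^{2/3})/K\}$. Chebyshev's inequality gives $\mathbb P\{\mathrm{Bin}(K,q)<j\}\le2j^{-1/3}$, and this is trivial if $q=1$. Hence
$$\frac{c_{K,j}}K\ge\frac{1-2j^{-1/3}}{j+j^{2/3}}\ge\frac1j-3j^{-4/3}.$$
Summing and using $\sum_jj^{-4/3}\le4$ gives the bounds on $\kappa_K$. Both limits follow from (3). ∎

**Proof of Theorem 3.3.** Take any $p_1,\dots,p_K$ allowed in the definition of $\bar\alpha(\mathcal R)$. Round each of them up to the grid $t_l=l/(L+1)$, $1\le l\le L+1$. Let $F$ be the conditional distribution of a rounded value, and let $\omega$ be the law of $F$. For $l\le L$,
$$\int F([0,t_l])\,d\omega=\mathbb P(p_1\le t_l)\le t_l<-\log(1-t_l).$$
Thus Lemma A.4 applies, with $\theta$ equal to the probability that the rounded vector lies in $\mathcal R$. Since $\mathcal R$ is relatively open, Fatou's lemma gives $\liminf_{L\to\infty}\theta\ge\mathbb P\{(p_1,\dots,p_K)\in\mathcal R\}$. Taking the supremum over $p_1,\dots,p_K$ proves the theorem. ∎
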